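# First- and second-order transitions in the training cascade of Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachtis, Biroli, Decelle and Seoane described the training of a Restricted Boltzmann Machine (RBM) as a cascade of second-order phase transitions. Their theory is a mean-field calculation for one pattern and for two equally frequent patterns. We analyze the exact finite-size gradient flow of the same machine, started from small random weights. For every dataset with a spectral gap, we prove that the first transition is of second order and compute its finite-size scaling function. We then solve the whole cascade for a family of data with any number of patterns, which contains both of their examples. A pattern that competes for its visible units with $j-1$ patterns already learned enters with a jump of its order parameter, equal to the fraction $1-1/j$ of its final value. Thus $P$ Hopfield patterns of different frequencies produce one second-order transition and $P-1$ first-order ones. Finally, we show that an arbitrarily small imbalance in their two-pattern example makes its second transition first order.

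## 1 Introduction

A generative model begins its training with a featureless distribution and ends with one that has many modes. For energy-based models, the way in which these modes appear has practical consequences, because training and generation both rely on sampling. The RBM is the simplest model in which the question can be studied. Its weights first grow along the principal directions of the data [2]. Bachtis, Biroli, Decelle and Seoane [1] argued that each new direction is then encoded through a second-order transition, in which an existing mode splits and the susceptibility diverges. They derived this heuristically for one and two patterns, expected it to extend to more patterns, and tested a finite-size scaling hypothesis numerically. The continuity of the training trajectory has since been used to design sampling algorithms [3].

The main contribution of this paper is a rigorous theory of the cascade that also determines the order of each transition. Theorem 1 treats the first transition for general data and proves the scaling hypothesis for the machine analyzed in [1]. Theorem 2 covers any number of patterns and gives the transition times, the transition windows and the trajectory between them. It confirms the two-pattern calculation of [1] and shows that its conclusion does not extend to general patterns. Theorem 3 shows that, even for those two patterns, the second critical point requires exactly equal frequencies.

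## 2 Related work

Stepwise learning from small weights is well known in linear networks [4]. In matrix factorization it has been studied by comparing the flow with low-rank reference trajectories [5], a strategy that we also follow in Appendix D. The additional difficulty here is that the loss becomes singular as the dimension grows, and its singularities are what we want to describe.

For RBMs, the spectral description of learning and the interaction between condensing modes go back to [2]. Xu, Krzakala and Zdeborová [6] obtained rigorous training asymptotics with bounded hidden units and couplings of order $N^{-1/2}$. In that scaling the log-partition function is a smooth function of the Gram matrix of the weights, so the thermodynamic transitions of [1] do not arise. In spherical models, the condensed eigenvalues of the coupling matrix were found to coalesce [7, 8], with spacings of the order of the inverse size [7]. Those analyses use statistical-physics methods and are the closest precedent for the locking of singular values proved below. First-order transitions are known to occur when the *temperature* of a trained RBM is changed [3, 9]. In [1, 3] they are contrasted with the continuous transitions met during training.

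Our equilibrium estimates adapt classical ones: the pure states of the Hopfield model [10], and the quartic critical law of the Curie–Weiss model [11] and of its inhomogeneous version [12]. We prove the forms that we need.

## 3 Definition of the model

We use the Binary-Gaussian RBM of [1]. It has visible units $v\in\{\pm1\}^N$, a fixed number $K$ of hidden units $h\in\mathbb R^K$, and joint law proportional to $\exp(v^\top Wh-N|h|^2/2)$. The rows of $W$ are $w_i$. With $s=v/\sqrt N$ and $X=W/\sqrt N$, the visible law is
$$p_X(v)\propto \exp\big(N|X^\top s|^2/2\big).$$
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\langle\cdot\rangle$ for model averages. Let $A=\langle ss^\top\rangle_{\mathcal D}$ be the average over the data, and let $B(X)=\langle ss^\top\rangle$. Gradient ascent of the log-likelihood per site $\mathcal L$ reads
$$\dot X=\nabla\mathcal L=R(X)X,\qquad R(X)=A-B(X).\tag{1}$$
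This is the learning equation of [1, Section 4.2], without approximation. We start from
$$X(0)=\varepsilon G,\qquad \varepsilon=N^{-\gamma},$$
where $G$ has independent standard Gaussian entries.

We follow the flow up to time $T=C_T\log N$, where $C_T$ is any sufficiently large constant. All statements hold on an event for $G$ whose probability tends to one, with errors uniform on that event and in time. Constants $c,C>0$ do not depend on $N$. We put $d_N=C\log N/N$ with $C$ sufficiently large.

Let $\mathfrak m(\beta)$ be the largest solution of $m=\tanh\beta m$. On $[1,\infty)$, the function $\mathfrak m^2$ is the inverse of
$$\beta(\Omega)=\frac{\operatorname{artanh}\sqrt\Omega}{\sqrt\Omega}=\sum_{n\ge0}\frac{\Omega^n}{2n+1},$$
so it is smooth there with positive derivative. Finally, $\nu_{\theta,\kappa_4}$ denotes the probability density proportional to $\exp(\theta x^2/2-\kappa_4x^4/12)$.

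## 4 Theory of the learning dynamics in high dimension

### 4.1 Learning the first feature through a critical point

The first transition needs no model of the data. In particular, $\mathcal D$ may be a finite training set.

**Theorem 1.** *Suppose that the two largest eigenvalues of $A$ satisfy $\lambda_1-\lambda_2\ge c$, and let $\gamma>1/2$. Let $u$ be the top unit eigenvector, $z=|G^\top u|$ and $\kappa_4=N\sum_iu_i^4$. The first time at which $\|X\|=1$ is*
$$t_{\rm I}=\frac1{\lambda_1}\log\frac1{\varepsilon z}+o(1),$$
*and $XX^\top=uu^\top+o(1)$ at that time. For $t<t_{\rm I}$,*
$$N\|B\|\le1+\frac K{1-\|X\|^2}.\tag{2}$$
*At $t=t_{\rm I}+\tau/\sqrt N$, with $\tau$ bounded, every moment of $N^{1/4}\,u\cdot s$ differs by $o(1)$ from that of $\nu_{2\lambda_1\tau,\kappa_4}$.*

Put $\theta=\sqrt N(\|X\|^2-1)$, which equals $2\lambda_1\tau+o(1)$. The susceptibility is then
$$\chi=N\langle(u\cdot s)^2\rangle=\sqrt N\Big(\int x^2\,\nu_{\theta,\kappa_4}(x)\,dx+o(1)\Big).$$
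This is the mean-field scaling form proposed in [1], with an explicit scaling function that depends on the data only through $\kappa_4$. The proof is in Appendix B.

### 4.2 Learning many features through a cascade of transitions of both orders

We divide the visible units into a fixed number of *modules*, each holding a fixed fraction of the units. Each module carries some patterns, which are $\pm1$ on the module and zero elsewhere. If a module carries $n$ patterns, each of the $2^n$ combinations of their signs occurs on equally many of its units. Redefining $v_i\to-v_i$ changes nothing, so a module with one pattern may carry any $\pm1$ vector.

Call the patterns $\xi^1,\dots,\xi^P$, and let $a_kN$ be the size of the module of $\xi^k$. Put $u_k=\xi^k/\sqrt{a_kN}$, and define the overlap $m_k=\xi^k\cdot v/(a_kN)$. We assume
$$A=\sum_k\big(\lambda_k+O(1/N)\big)u_ku_k^\top+\sum_{V}O(1/N)\,I_V,\qquad\lambda_k=a_k\omega_k.\tag{3}$$
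Here $I_V$ projects on module $V$, and the $O(1/N)$ terms are scalars. The numbers $\lambda_1>\dots>\lambda_P>0$ are fixed, and the $\omega_k$ of each module sum to less than one.

For instance, each module may independently choose one of its patterns with probability $\pi_k$, choose a fair sign, and draw independent spins with means $\pm r\xi_i^k$, where $0<r<1$. Then (3) holds with $\omega_k=r^2\pi_k$.

Let $S_k$ be the set of patterns $l\le k$ in the module of $\xi^k$, and put
$$j_k=|S_k|,\qquad\Omega_k=\sum_{l\in S_k}\omega_l,\qquad\beta_k=\beta(\Omega_k-\omega_k).$$
Let $z_k$ be the distance from $G^\top u_k$ to the span of $G^\top u_1,\dots,G^\top u_{k-1}$. Define $t_k$ and $\bar J_k(t)$ by
$$t_k=\frac1{\lambda_k}\log\frac{\sqrt{\beta_k}}{\varepsilon z_k},\qquad
\frac{d}{dt}\log\bar J_k=\frac{2a_k}{j_k}\big(\Omega_k-\mathfrak m(\bar J_k)^2\big),\qquad\bar J_k(t_k)=\beta_k.\tag{4}$$

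**Theorem 2.** *Assume (3) and $K\ge P$. There is a constant $\gamma_0$ such that, for $\gamma\ge\gamma_0$, the following holds for every $k$.*

*(a) Consider the times from $t_k+d_N$ until $d_N$ before the next transition time of the same module, or until $T$ if there is none. The overlaps of the module concentrate on $2j_k$ lumps. In each lump, one overlap $m_l$ with $l\in S_k$ equals $\pm\mathfrak m(\bar J_k)$ and the others vanish. Moreover,*
$$\langle m_l^2\rangle=\omega_l-\frac{\Omega_k-\mathfrak m(\bar J_k)^2}{j_k}+o(1),\qquad l\in S_k.$$
*The corresponding $j_k$ singular values of $X$ equal $\bar J_k^{1/2}+o(1)$ and differ from one another by $O(1/N)$.*

*(b) If $j_k=1$, the transition is of **second order**. We have $\langle m_k^2\rangle=o(1)$ up to $t_k$. At $t=t_k+\tau/\sqrt{a_kN}$, the moments of $(a_kN)^{1/4}m_k$ converge to those of $\nu_{2\lambda_k\tau,1}$.*

*(c) If $j_k\ge2$, the transition is of **first order**:*
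$$N\langle m_k^2\rangle\le C\ \text{ for all }t\le t_k-d_N,\qquad
\langle m_k^2\rangle=\Big(1-\frac1{j_k}\Big)\omega_k+o(1)\ \text{ at }t=t_k+d_N.$$
*Across this window, $d\mathcal L/dt$ falls from $\lambda_k^2\beta_k+o(1)$ to $\lambda_k^2\beta_k/j_k+o(1)$.*

The Mattis data of [1] form one module with one pattern. Their Hopfield data, with patterns $\eta^1\pm\eta^2$ of overlap $\kappa$, factorize into two low-temperature Mattis models on the disjoint supports of $\eta^1$ and $\eta^2$. They therefore satisfy (3) with two modules of relative sizes $(1\pm\kappa)/2$ and $j_1=j_2=1$. Theorem 2 proves both transitions predicted there and gives the scaling function of each.

A single module with $P$ patterns behaves differently: all its transitions after the first are discontinuous. Indeed, by choosing the modules one obtains any prescribed sequence of orders that begins with a second-order transition.

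The mechanism is as follows. The free energy of a module depends only on its largest singular value. Nothing happens, therefore, when a later singular value crosses $1$. It grows freely until it meets the largest one, and new lumps then appear far from the old ones. The singular values remain locked, because fitting the frequencies of the data requires all these lumps to coexist. The proof is in Appendices C and D.

### 4.3 Learning two correlated patterns of unequal frequency

We return to the two correlated patterns of [1] and change only their frequencies. There are two modules with one pattern each, $\eta^1$ and $\eta^2$, and overlaps $m_1,m_2$. Fix $r_1,r_2\in(0,1)$. The data are a mixture of four product measures, with means
$$\pm(r_1\eta^1+r_2\eta^2)\ \text{ of weight }\tfrac{1+\delta}4\text{ each},\qquad
\pm(r_1\eta^1-r_2\eta^2)\ \text{ of weight }\tfrac{1-\delta}4\text{ each}.$$
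The case $\delta=0$ has the four lumps of [1]. There, Theorem 2(b) shows that the susceptibility $N\operatorname{Var}|m_2|$ reaches order $\sqrt N$ at the second transition. Let $Q(t)=p_X(m_1m_2<0)$ be the weight that the machine gives to the rarer pattern.

**Theorem 3.** *Let $0<\delta<1$, $K\ge2$ and $\gamma\ge4$. Let $t_{\rm I}$ be as in Theorem 1, and fix a small $\zeta>0$.*

*(a) There is no second critical point. Throughout $[t_{\rm I}+\zeta,T]$ and for $k=1,2$,*
$$N\operatorname{Var}|m_k|\le C,\qquad p_X(|m_k|\le c)\le e^{-cN}.$$

*(b) All four lumps are learned. At time $T$, $|m_k|$ concentrates at $r_k$ and $Q=(1-\delta)/2+o(1)$.*

*(c) There is $\delta_0>0$, depending only on the $a_k$ and $r_k$, such that for $\delta\le\delta_0$ the second transition is of first order. That is, for some $t_{\rm II}<T$,*
$$Q\le N^{-c}\ \text{ on }[t_{\rm I}+\zeta,t_{\rm II}],\qquad Q(t_{\rm II}+d_N)\ge c.$$

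The imbalance creates a coupling between the modules, which acts as a field and steers the trajectory around the critical point. Four lumps can coexist only where this coupling vanishes, and the trajectory reaches that line after both modules have ordered. The proof is in Appendix E.

**Extensions and limitations.** The results concern Gaussian hidden units, zero biases and exact gradients. They make no claim about the Binary-Binary machines simulated in [1]. Theorem 2 uses exactly balanced patterns and initial weights that are a large negative power of $N$. Theorem 3 suggests that critical points after the first one are absent for generic data, but we prove this only for two modules.

## 5 Conclusions

The first transition of the training cascade is universal: it is critical, with mean-field scaling, for every dataset with a spectral gap. The order of the later transitions depends on the data. Patterns on independent groups of units are learned through critical points. Competing patterns, and slightly unbalanced correlated ones, are learned through first-order transitions, without a diverging susceptibility to announce them. Algorithms that anneal along the training trajectory therefore cannot assume that each new mode splits continuously from an old one.

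## A Identities for the Binary-Gaussian RBM

Given $h$, the spins are independent with means $\tanh(w_i\cdot h)$. Given $v$, the vector $h$ is Gaussian with mean $X^\top s$ and covariance $I/N$. Hence $h$ has density proportional to $\exp(\sum_i\log\cosh(w_i\cdot h)-N|h|^2/2)$, and
$$\langle hh^\top\rangle=X^\top BX+I/N,\qquad\|B\|\le1/N+\langle|Xh|^2\rangle.\tag{5}$$

**Differences of rows.** Equation (1) reads $\dot w_i=(AW)_i-\langle h\tanh(w_i\cdot h)\rangle$. Subtracting two rows gives
$$\dot w_i-\dot w_l=(AW)_i-(AW)_l-M_{il}(w_i-w_l),\qquad M_{il}=\langle\rho_{il}\,hh^\top\rangle\succeq0,\tag{6}$$
where $\rho_{il}=\int_0^1\cosh^{-2}\big((xw_i+(1-x)w_l)\cdot h\big)\,dx$.

**Continuity.** For $X,X'$ in a bounded set, the moments of $h$ are bounded. Differentiating along the segment from $X$ to $X'$ gives
$$\max_v\Big|\log\frac{p_X(v)}{p_{X'}(v)}\Big|+\|B(X)-B(X')\|+\|M_{il}(X)-M_{il}(X')\|\le CN|X-X'|.\tag{7}$$

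**Two solutions.** If $X$ and $Y$ solve (1) and $\Delta=X-Y$, expanding the products gives
$$\tfrac d{dt}|\Delta|^2=\operatorname{tr}\big[\Delta^\top(R(X)+R(Y))\Delta\big]-\operatorname{tr}\big[(B(X)-B(Y))(XX^\top-YY^\top)\big].$$
The log-partition function per site is convex in $XX^\top$, with gradient $B/2$. The last trace is therefore nonnegative, and
$$\tfrac d{dt}|\Delta|^2\le\operatorname{tr}\big[\Delta^\top(R(X)+R(Y))\Delta\big].\tag{8}$$

**Laplace's method.** We use its standard uniform form for measures with weight $e^{N\Psi}$, where $\Psi$ depends on parameters in a compact set. Along a convergent sequence of parameters, the measure concentrates near the global maxima of the limiting exponent. Suppose these maxima are nondegenerate. Then, for nearby parameters, all but $e^{-cN}$ of the mass lies near their continuations. Near each such maximum, the average of a smooth function equals its value at the maximum up to $O(1/N)$.

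## B The first transition

**Lemma 1.** *Suppose that the rows of $W$ are bounded, that $\|X\|^2=1+\theta/\sqrt N$ with $\theta$ bounded, and that the other singular values of $X$ are at most $1/2$. Let $\hat u$ be the top left singular vector and $\hat\kappa=N\sum_i\hat u_i^4$. Then $\|B\|=O(N^{-1/2})$, and the moments of $N^{1/4}\hat u\cdot s$ differ by $o(1)$ from those of $\nu_{\theta,\hat\kappa}$.*

*Proof.* Let $f(y)=y^2/2-\log\cosh y=y^4/12+O(y^6)$. In the right singular basis, write $h=(N^{-1/4}x,N^{-1/2}y)$ with $y\in\mathbb R^{K-1}$. Up to a constant, the log-density of $(x,y)$ is
$$\theta x^2/2-\mathcal Q(y)-\sum_if(w_i\cdot h),$$
where $\mathcal Q(y)\ge3|y|^2/8$ is a quadratic form. The sum equals $\hat\kappa x^4/12+o(1)$, locally uniformly.

We have $f(y)\ge c\,g(y^2)$ for the convex increasing function $g(r)=r^2/(1+r)$. By Jensen's inequality, the sum is at least $cNg(|Xh|^2)\ge c'\min(x^4,\sqrt Nx^2)$. Dominated convergence therefore applies to all moments. Finally, $h_1=\|X\|\,\hat u\cdot s$ plus a Gaussian of variance $1/N$, and (5) bounds $\|B\|$. ∎

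*Proof of Theorem 1.* Integration by parts in $h$ gives
$$K=\big\langle N|h|^2-\textstyle\sum_i(w_i\cdot h)\tanh(w_i\cdot h)\big\rangle\ge N(1-\|X\|^2)\langle|h|^2\rangle.$$
Together with (5), this proves (2).

Put $t^+=\lambda_1^{-1}\log(\varepsilon^{-1}\log N)$. With probability tending to one, $|G|\le C\sqrt N$, all entries of $G$ are at most $\log N$ in size, $1/\log N\le z\le\log N$, and
$$|(I-uu^\top)e^{At}X(0)|\le N^{-c}\qquad(t\le t^+).$$
For the last claim, let $\lambda'=(\lambda_1+\lambda_2)/2$. Since $\operatorname{tr}A=1$, convexity of the exponential gives $\sum_{j\ge2}e^{2\lambda_jt}\le N+e^{2\lambda't}/\lambda'$. The squared norm is nondecreasing in $t$, and its mean at $t^+$ is at most $K\varepsilon^2(N+e^{2\lambda't^+}/\lambda')$. This is bounded by a negative power of $N$, so Markov's inequality applies.

Since $R\preceq\lambda_1I$, Duhamel's formula gives
$$|X(t)-e^{At}X(0)|\le|X(0)|\,e^{\lambda_1t}\int_0^t\|B\|.$$
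Put $\sigma(t)=\varepsilon ze^{\lambda_1t}$ and $e=G^\top u/z$. While $t\le t^+$ and $\|X\|\le1/2$, the integral is $O(\log N/N)$, so
$$X=\sigma\,(ue^\top+o(1))+O(N^{-c}).$$
As $\sigma(t^+)\ge1$, the norm reaches $1/2$ at a time when $\sigma=1/2+o(1)$.

Fix a large constant $L$. Restart Duhamel's formula at that time, and stop when $\|B\|$ reaches $N^{-1/4}$ or $\|X\|^2$ reaches $1+L/\sqrt N$. This takes a bounded time, during which $X=\sigma ue^\top+o(1)$. The rows of $W$ remain bounded, because $|\dot w_i|\le2\|X\|$ and $\int\|X\|\,dt\le C$. Now (2) and Lemma 1 give $\|B\|=O(N^{-1/2})$, so the stop occurs for the second reason.

On this interval $\hat u=u+o(1)$, and
$$\tfrac d{dt}\log\|X\|^2=2\hat u^\top R\hat u=2\lambda_1+o(1).$$
This gives $t_{\rm I}$, and $\theta=2\lambda_1\tau+o(1)$ in Lemma 1. The entries of $\sqrt N\hat u$ are bounded. So are those of $\sqrt Nu$, because $\lambda_1|u_i|=|\langle s_i\,u\cdot s\rangle_{\mathcal D}|\le N^{-1/2}$. Hence $\hat\kappa=\kappa_4+o(1)$.

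It remains to replace $\hat u$ by $u$. Given $h$, the variable $(u-\hat u)\cdot s$ has mean at most $|u-\hat u||Xh|$ in size, and sub-Gaussian fluctuations of order $N^{-1/2}$. It is therefore $o(N^{-1/4})$ in every $L^p$. ∎

## C The cascade for aligned weights

Let $e_1,\dots,e_P$ be the Gram–Schmidt orthonormalization of the vectors $G^\top u_k$. We work on the event that $|G|\le C\sqrt N$ and $1/\log N\le z_k\le\log N$. This appendix proves Theorem 2 for a solution of the form
$$Y(t)=\sum_k\sqrt{J_k(t)}\;u_ke_k^\top,\qquad J_k(0)=(\varepsilon z_k)^2.$$

Label each unit of a module by its sign combination and a copy number. Let $g_k$ be the permutation that reverses the sign belonging to $\xi^k$ and fixes the other modules. Then $g_ku_k=-u_k$, $g_ku_l=u_l$ for $l\ne k$, and $g_k$ commutes with $A$.

The law $p_Y\propto\exp(\sum_ka_kNJ_km_k^2/2)$ is invariant under the $g_k$, under permutations of units with equal labels of sign, and under reversal of all spins of a module. These symmetries force $B(Y)u_k$ to be a multiple of $u_k$. The form of $Y$ is thus preserved by (1), with
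$$\tfrac d{dt}\log J_k=2R_k,\qquad R_k=a_k(\omega_k-q_k)+O(1/N),\qquad q_k=\langle m_k^2\rangle.\tag{9}$$
The modules evolve independently. We fix one, of size $N'=aN$, and renumber its patterns $1,\dots,n$ in order.

### C.1 Equilibrium

Let $J_*=\max_iJ_i$ and $m_*=\mathfrak m(J_*)$. Put $\varphi(\beta)=\max_x[\log\cosh(\sqrt\beta x)-x^2/2]$, so that $\varphi'=\mathfrak m^2/2$.

**Lemma 2.** *The following holds uniformly for bounded $J_i\ge0$.*

*(i) If $J_i<1$, then $q_i\le1/(N'(1-J_i))$.*

*(ii) The overlaps concentrate on the points with one coordinate $\pm m_*$ and the others zero.*

*(iii) Suppose $J_*\ge1+c$, and let $p_i\propto e^{N'\varphi(J_i)}$ be normalized weights. Then*
$$q_i=m_*^2p_i+o(1),\qquad q_i\le C/N+Ce^{-cN(J_*-J_i)},\qquad\sum_iq_i=m_*^2+O(1/N).$$

*Proof.* After rescaling, the hidden variables of the module have density proportional to $e^{N'\Psi}$, where
$$\Psi(h)=\mathbb E_\xi\log\cosh\Big(\sum_i\sqrt{J_i}\,h_i\xi_i\Big)-\frac{|h|^2}2$$
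and $\xi$ is uniform on $\{\pm1\}^n$. Given $h$, the overlap $m_i$ has variance at most $1/N'$ and mean $\mathbb E_\xi[\xi_i\tanh(\sum_l\sqrt{J_l}h_l\xi_l)]$. Averaging over $\xi_i$ first bounds this mean by $\sqrt{J_i}|h_i|$. Since $\langle h_i^2\rangle=J_iq_i+1/N'$, we get $q_i\le J_i^2q_i+(1+J_i)/N'$, which is (i).

Strict concavity of $x\mapsto\log\cosh\sqrt x$ gives
$$\Psi(h)\le\log\cosh\Big(\sum_iJ_ih_i^2\Big)^{1/2}-\frac{|h|^2}2\le\varphi(J_*).$$
Equality in the first step requires at most one $J_ih_i^2$ to be nonzero. The global maxima are therefore the points $h_i=\pm\sqrt{J_*}\,m_*$ on the axes with $J_i=J_*$. This gives (ii).

For any $i$, the points $\pm\sqrt{J_i}\,\mathfrak m(J_i)$ on axis $i$ are critical and have height $\varphi(J_i)$. The Hessian there is diagonal, with entries $J_l(1-\mathfrak m(J_i)^2)-1$. If $J_*\ge1+c$ and $J_i$ is close to $J_*$, these entries are bounded above by a negative constant. Laplace's method gives such a lump a mass proportional to $e^{N'\varphi(J_i)}$, times a prefactor bounded above and below. The prefactors agree up to $1+o(1)$ among the lumps with $J_i=J_*+o(1)$. Within lump $i$, the mean of $m_l^2$ is $\delta_{il}\mathfrak m(J_i)^2+O(1/N)$. Since $\varphi(J_*)-\varphi(J_i)\ge c(J_*-J_i)$, all three estimates in (iii) follow. ∎

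### C.2 Dynamics

By (9), $J_i\le C(\varepsilon z_i)^2e^{2\lambda_it}$. For large $\gamma$ we thus have $J_i\le N^{-3}$ whenever $i>j$ and $t\le t_j+1$, and then $q_i=O(1/N)$. As long as $q_i$ has remained $O(1/N)$,
$$\log J_i(t)=\log\beta_i+2\lambda_i(t-t_i)+O(\log N/N).\tag{10}$$

**The first pattern.** While $J_1\le1+O(N^{-1/2})$, Lemma 2(ii) gives $q_1=o(1)$, so $\log J_1$ grows at rate $2\lambda_1+o(1)$. By Lemma 2(i), the times with $J_1\le1-N^{-1/2}$ contribute $O(\log N/N)$ to $\int q_1\,dt$. The remaining times contribute $o(N^{-1/2})$. Hence (10) holds for $i=1$, with error $o(N^{-1/2})$, throughout the critical window. Lemma 1, applied to the module with $\hat\kappa=1$, proves (b).

**The induction.** Put $\hat t_1=t_1$ and $\hat t_{n+1}=T$. For $j<n$, let $\hat t_{j+1}$ be the first time after $t_j+1$ at which
$$J_{j+1}=\max_{i\le j}J_i-L\log N/N.$$
We take $L$ so large that Lemma 2 gives $q_{j+1}=O(1/N)$ until then. We show by induction that $\hat t_j=t_j+O(\log N/N)$ and that $J_i=\bar J_j+o(1)$ on $[\hat t_j,\hat t_{j+1}]$ for $i\le j$. If $j<n$, we also show that these $J_i$ equal $\beta_{j+1}+O(1/N)$ at time $\hat t_{j+1}$.

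Let $b$ be the geometric mean of $J_1,\dots,J_j$, and let $x_i=\log(J_i/b)$ for $i\le j$. For $j=1$ we have $x=0$.

For $j\ge2$, the previous stage gives $|x|=O(\log N/N)$ and $b=\beta_j+o(1)$ at time $\hat t_j$. Work up to the first exit of $J_*$ from a small neighborhood of $[\beta_j,\beta(\Omega_j)]$. There the numbers
$$p_i^*=\frac1{m_*^2}\Big(\omega_i-\frac{\Omega_j-m_*^2}j\Big),\qquad i\le j,$$
sum to one. They are bounded below by a positive constant, because $j\ge2$, $\omega_i\ge\omega_j$, and $\Omega_j-m_*^2$ can exceed $\omega_j$ only slightly. Normalizing the $p_i$ over $i\le j$, we get from (9) and Lemma 2(iii)
$$\dot x_i=2am_*^2(p_i^*-p_i)+o(1).\tag{11}$$
Let $x_*=\max_ix_i$. We have $\sum_i(x_*-x_i)\ge|x|$ and $p_i\le e^{-cN(x_*-x_i)}$. Therefore
$$\tfrac12\tfrac d{dt}|x|^2=2am_*^2\sum_i(x_i-x_*)(p_i^*-p_i)+o(|x|)\le-c|x|+C/N.$$
So $|x|$ stays $O(\log N/N)$. After a time $O(\log N/N)$ it becomes $O(1/N)$ and remains so.

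For every $j\ge1$, averaging (9) now gives
$$\tfrac d{dt}\log b=\frac{2a}j\big(\Omega_j-\mathfrak m(b)^2\big)+o(1).$$
This is a perturbation of (4), whose equilibrium $\beta(\Omega_j)$ is exponentially attracting. Hence $b=\bar J_j+o(1)$ uniformly, and the exit considered above does not occur.

For $t\ge t_j+1$, Lemma 2(iii) improves the error in this equation to $O(1/N)$. Consequently $b=\beta(\Omega_j)+O(1/N+e^{-c(t-t_j)})$, with $c$ independent of $\gamma$. If $j<n$, then (10) gives $\hat t_{j+1}\ge t_{j+1}-C\ge t_j+c\gamma\log N$. For large $\gamma$ it follows that $b=\beta_{j+1}+O(1/N)$ by that time. Using (10) again gives $\hat t_{j+1}=t_{j+1}+O(\log N/N)$, which completes the induction.

**The weights of the lumps.** Let $j\ge2$. Once $|x|=O(1/N)$, consider $y=Nx$ as a function of the fast time $Nt$. On bounded intervals of fast time, $m_*$ and $p^*$ are constant up to $o(1)$. Also $p_i\propto e^{\chi_0y_i+o(1)}$, with $\chi_0=aJ_*m_*^2/2$. Up to $o(1)$ and a constant factor, (11) is then gradient descent of
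$$\chi_0^{-1}\log\sum_ie^{\chi_0y_i}-p^*\cdot y\qquad\text{on }\Big\{\sum_iy_i=0\Big\}.$$
This function is strictly convex and coercive, and its minimum is where $p=p^*$. The flow attracts bounded sets to the minimum, uniformly over the compact range of parameters. Applying this on a fast interval of arbitrarily large fixed length ending at $t$ gives $p=p^*+o(1)$ for $t\ge t_j+d_N$. With Lemma 2, this proves (a).

At $t_j+d_N$ we have $m_*^2=\Omega_j-\omega_j+o(1)$, which gives the jump in (c). Finally, $d\mathcal L/dt=\sum_lR_l^2J_l$. Just before the window, only the new pattern contributes, with $R_j=\lambda_j+o(1)$. Just after it, $j$ patterns contribute, each with $R_l=\lambda_j/j+o(1)$. In other modules, each pattern has either $R_l=o(1)$ or $J_l=o(1)$. This proves (c) for $Y$.

We return to the global numbering and record two consequences of (a), with $c$ independent of $\gamma$:
$$\int_{t_l}^T(R_l)_+\,dt=o(\log N),\qquad J_lq_l\ge c\ \text{ for }l<k,\ t\in[t_{k-1}+1,t_k-1].\tag{12}$$

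## D Random initial weights

**Lemma 3.** *For sufficiently large $\gamma$, we have $|X-Y|\le N^{-3}$ on $[0,T]$.*

By (7), this gives $p_X/p_Y=1+O(N^{-2})$ and $\dot X=\dot Y+o(1)$. All conclusions of Appendix C then pass to $X$, which proves Theorem 2.

*Proof.* Put $\Delta=X-Y$ and $D=|\Delta|$. We work up to $T$ or the first time at which $D=N^{-3}$. Write $f\lesssim g$ if $f\le N^Cg$ for large $N$, with $C$ *independent of $\gamma$*. Let $\sigma_k(t)=\varepsilon e^{\lambda_kt}$, with $\lambda_{P+1}=0$.

The $u_l$ are eigenvectors of $R(Y)$, and $R(Y)\preceq C/N$ on their orthogonal complement. By (7) and (8),
$$\tfrac d{dt}D^2\le2\sum_l(R_l)_+|\Delta^\top u_l|^2+\frac CND^2.\tag{13}$$

For a matrix $Z$, let $Z^k=(Z-g_kZ)/2$ be its odd part under $g_k$. By (6),
$$\dot X^k=(A-\mathcal M_X)X^k,\tag{14}$$
where $\mathcal M_X$ multiplies row $i$ by the positive semidefinite matrix $M_{i,g_ki}(X)$. The same equation holds for $Y$. On odd vectors, $A$ has the eigenvalue $\lambda_k+O(1/N)$ along $u_k$ and is $O(1/N)$ on the complement. Hence
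$$|\Delta^\top u_k|\le|X^k|+|Y^k|\lesssim\sigma_k.\tag{15}$$

We prove by induction on $k$ that, for some $c_k>0$ independent of $\gamma$,
$$D(t)\lesssim\varepsilon^{c_k}+\sigma_{k+1}(t).\tag{16}$$
The case $k=0$ follows from $R\preceq A$. Assume the case $k-1$. Choose $\alpha>0$ with
$$2\alpha\le\min(c_{k-1},\,1-\lambda_{k+1}/\lambda_k),$$
subject to one more smallness condition below. Then $\sigma_{k+1}\le\varepsilon^{2\alpha}$ whenever $\sigma_k\le1$. Define $\tau'<\tau$ by $\sigma_k(\tau')=\varepsilon^{2\alpha}$ and $\sigma_k(\tau)=\varepsilon^\alpha$.

*Step 1: $|\Delta^k|\lesssim\varepsilon^{2\alpha}$ on $[\tau',\tau]$.* Let $Y_0$ be $Y$ with the modes $l\ge k$ deleted. On $[0,\tau]$, the induction hypothesis gives $|X-Y_0|+|Y-Y_0|\lesssim\varepsilon^\alpha$. By (7), (14) and (15),
$$\dot\Delta^k=(A-\mathcal M_{Y_0})\Delta^k+E,\qquad|E|\lesssim\varepsilon^\alpha\sigma_k.$$
The homogeneous equation has a propagator of norm at most $Ce^{\lambda_k(t-t')}$. So $E$ contributes $\lesssim\varepsilon^\alpha\sigma_k\le\varepsilon^{2\alpha}$.

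It remains to bound the homogeneous solution $Z$ with $Z(0)=\Delta^k(0)$. Split the hidden space into $H=\operatorname{span}(e_1,\dots,e_{k-1})$ and $H^\perp$. Under $Y_0$, the component of $h$ in $H^\perp$ is an independent centered Gaussian of covariance $I/N$. The factor $\rho_{i,g_ki}=\cosh^{-2}(w_i\cdot h)$ depends only on the component in $H$. Therefore $\mathcal M_{Y_0}$ preserves the splitting.

On $H^\perp$, it multiplies row $i$ by $\langle\rho_{i,g_ki}\rangle/N$. This number is the same for all units of the module, because the law of $h$ is invariant under changes of sign of its coordinates along the $e_l$. The $H^\perp$ part of $Z$ initially has no component along $u_k$, since $\Delta(0)^\top u_k\in H$ by the Gram–Schmidt construction. It never acquires one, and so it remains $\lesssim\varepsilon$.

On $H$, which matters only for $k\ge2$, equations (5), (7) and (12) give $\langle hh^\top\rangle\succeq cI$ for $t\in[t_{k-1}+1,\tau]$. Outside an event of exponentially small probability, $h$ is bounded and $\rho_{i,g_ki}\ge c$. Thus $M_{i,g_ki}\succeq c'I$ on $H$, with $c'$ independent of $\gamma$ and $\alpha$. The $H$ part of $Z$ is therefore $\lesssim\sigma_k(t)e^{-c'(t-t_{k-1})}$. Choose $\alpha$ so small that
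$$\frac{1-2\alpha}{\lambda_k}-\frac1{\lambda_{k-1}}\ge\frac{2\alpha}{c'}.$$
Then $\tau'>t_{k-1}+1$, and this part is $\lesssim\varepsilon^{2\alpha}$ on $[\tau',\tau]$.

*Step 2: propagation.* On $[0,\tau']$, the induction hypothesis gives $D\lesssim\varepsilon^{2\alpha}$. On $[\tau',\tau]$ we apply Gronwall's inequality to (13). For $l<k$ we use $|\Delta^\top u_l|\le D$, which costs a factor $N^{o(1)}$ by (12). For $l\ge k$, Step 1 and (15) give $|\Delta^\top u_l|\lesssim\varepsilon^{2\alpha}$. Hence $D\lesssim\varepsilon^{2\alpha}$ up to $\tau$.

After $\tau$ we also use $|\Delta^\top u_k|\le D$. We have $R_k\le\lambda_k+C/N$, so by (12) the total amplification after a time $t'\ge\tau$ is $\lesssim\max(1,1/\sigma_k(t'))$. Using (15) for $l>k$ gives
$$D(t)\lesssim\varepsilon^{-\alpha}\varepsilon^{2\alpha}+\sup_{\tau\le t'\le t}\sigma_{k+1}(t')\max\Big(1,\frac1{\sigma_k(t')}\Big)\lesssim\varepsilon^\alpha+\sigma_{k+1}(t).$$
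This is (16) with $c_k=\alpha$.

For $k=P$ we obtain $D\le N^{C-\gamma c_P}$. This is less than $N^{-3}$ when $\gamma$ is large, so the stopping level is never reached. ∎

## E Learning with unbalanced correlated patterns

Redefine the spins so that $\eta^1,\eta^2\ge0$, and put $s_k=u_k\cdot s=\sqrt{a_k}\,m_k$. Apart from multiples $O(1/N)$ of the two module projections, $A$ is supported on $\operatorname{span}(u_1,u_2)$. There it is given by
$$\bar A_{kk}=a_kr_k^2,\qquad\bar A_{12}=\delta\sqrt{\bar A_{11}\bar A_{22}}.$$
This matrix has a spectral gap, so Theorem 1 applies. Let $\lambda_->0$ be its smaller eigenvalue.

Write $X=\bar X+X^\perp$, where $\bar X$ is the projection on this span. Equation (6), applied to pairs of units in one module, gives $|X^\perp|\le C\varepsilon\sqrt N$ on $[0,T]$. By (7), $p_X/p_{\bar X}=1+O(N^{-2})$ while $X$ is bounded. Let $J=\bar X\bar X^\top$, viewed as a $2\times2$ matrix. Let $\bar B(J)$ be the second-moment matrix of $(s_1,s_2)$ under $p_{\bar X}$, and put $\bar R=\bar A-\bar B$.

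### E.1 Equilibrium

By Stirling's formula, Laplace's method applies to $s=(s_1,s_2)$ with exponent
$$f_J(s)=\tfrac12s^\top Js-\sum_ka_kI(s_k/\sqrt{a_k}),\qquad I(m)=\int_0^m\operatorname{artanh}x\,dx.$$
For $J_{12}\ge0$, its global maxima are as follows.

* If $\|J\|\le1$, the only maximum is $0$, because $I(m)>m^2/2$ for $m\ne0$.
* If $J_{12}=0$, the maxima are $(\pm\mu_1,\pm\mu_2)$ with $\mu_k=\sqrt{a_k}\,\mathfrak m(J_{kk})$. They are nondegenerate if $J_{11},J_{22}>1$.
* If $J_{12}>0$ and $\|J\|>1$, there are two maxima $\pm\mu(J)$. They are nondegenerate, and $\mu_1,\mu_2>0$.

The last case follows from a standard concavity argument [13]. The origin is not a maximum, and replacing $s_k$ by $|s_k|$ strictly increases $f_J$ if $s_1s_2<0$. Up to sign, a maximum is thus a nonzero, nonnegative fixed point of
$$\Gamma(s)_k=\sqrt{a_k}\tanh\big((Js)_k/\sqrt{a_k}\big),$$
and it is then positive. Given two such points $\mu,\mu'$, take the largest $x$ with $x\mu\le\mu'$. If $x<1$, then $\mu'\ge\Gamma(x\mu)>x\mu$ in both coordinates, a contradiction. Hence $\mu\le\mu'$, and by symmetry $\mu=\mu'$. Strict concavity also gives $D\Gamma(\mu)\mu<\mu$. The positive matrix $D\Gamma(\mu)$ therefore has spectral radius below one, which means that the Hessian of $f_J$ is negative definite.

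Put $F(J)=\max f_J-\frac12\operatorname{tr}\bar AJ$, so that $\mathcal L=-F(J)-\log2+o(1)$ for bounded $J$. Average $f_J$ over the corners $(\pm\sqrt{a_1},\pm\sqrt{a_2})$, with weights that give $s_1s_2$ the mean $\bar A_{12}$. This yields
$$F(J)\ge\tfrac12\sum_ka_k(1-r_k^2)J_{kk}-\log2.$$
Since $\mathcal L$ increases, $J$ stays bounded, uniformly in $\delta$, and
$$\int_0^T|\dot X|^2\,dt\le C.\tag{17}$$

Averaging $f_J$ instead over the four centers of the data gives $F(J)\ge-\sum_ka_kI(r_k)$. Equality holds only if all four centers are maxima. Stationarity at these points forces $J=J^\infty=\operatorname{diag}(\beta(r_1^2),\beta(r_2^2))$, where equality does hold. So $J^\infty$ is the unique minimizer of $F$.

### E.2 Dynamics

Initially the smaller singular value of $\bar X$ is at least $\varepsilon/\log N$, with probability tending to one. We work until it first falls to $\varepsilon/N$, and Step 2 shows that this never happens.

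By symmetry, $B(\bar X)$ preserves the span of $u_1,u_2$. Projecting (1) and using (7) gives
$$\dot{\bar X}=(\bar R+O(1/N))\bar X+O(N^2\varepsilon^2).$$
Since $\gamma\ge4$, the last term can also be written as $O(1/N)\bar X$. Therefore $\dot J=\bar RJ+J\bar R+O(1/N)$, and
$$\dot J_{12}=(\bar A_{12}-\bar B_{12})\operatorname{tr}J+J_{12}\operatorname{tr}\bar R+O(1/N),\qquad
\tfrac d{dt}\log\det J=2\operatorname{tr}\bar R+O(1/N).\tag{18}$$

**Step 1: the critical points are avoided.** Up to $t_{\rm I}$ we have $\bar B=o(1)$, so both singular values of $\bar X$ increase. The top eigenvector of $\bar A$ is positive, so Theorem 1 gives $J_{12}(t_{\rm I})\ge c$. At $J_{12}=0$, symmetry gives $\bar B_{12}=0$ and hence $\dot J_{12}>0$. Thus $J_{12}$ remains positive.

If $\|J\|\le1+c$ with $c$ small, all maxima are near the origin and $\bar R\succeq\lambda_-I/2$. It follows that $\|J\|\ge1-o(1)$ after $t_{\rm I}$, and that $\|J\|\ge1+c$ after $t_{\rm I}+\zeta$.

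Let $\mathcal Z=\{J:J_{12}=0,\ \min_kJ_{kk}\le1\}$. On $\mathcal Z$ every maximum has $s_1s_2=0$. By compactness and (18), there is $\rho>0$ such that $\dot J_{12}\ge c$ whenever $t\ge t_{\rm I}$ and $\operatorname{dist}(J,\mathcal Z)\le\rho$. We may assume $\operatorname{dist}(J(t_{\rm I}),\mathcal Z)>\rho$. The speed of $J$ is bounded. If the distance is at most $\rho/2$ at time $t$, then $J$ has been in the $\rho$-neighborhood for the preceding time $c\rho$, and
$$\operatorname{dist}(J(t),\mathcal Z)\ge J_{12}(t)\ge c'\rho.$$

So on $[t_{\rm I}+\zeta,T]$ the matrix $J$ stays in a compact set $\mathcal K$ on which all maxima are nondegenerate and satisfy $|s_k|=\mu_k(J)\ge c$. Laplace's method now proves (a). Near $J_{12}=0$, the lumps with $s_1s_2<0$ have $|s_k|=\mu_k+O(J_{12})$ at their centers and weight at most $Ce^{-cNJ_{12}}$, so they too contribute $O(1/N)$ to the variance.

**Step 2: the second singular value grows.** When $\det J\le1$ and $J_{12}\ge0$, the maximum is unique up to sign. Then $\bar B$ is within $o(1)$ of a matrix of rank at most one, so $\bar R$ has an eigenvalue at least $\lambda_--o(1)$.

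For $t\ge t_{\rm I}$ there are two possibilities. Either $\operatorname{tr}\bar R\ge\lambda_-/3$, or the other eigenvalue is at most $-\lambda_-/2$, in which case $|\dot X|\ge\lambda_-/3$. By (17), the second case occupies a bounded total time. On any interval after $t_{\rm I}$ of length $\ell$ where $\det J\le1$, equation (18) thus shows that $\log\det J$ gains at least $\lambda_-\ell/2-C$.

Consequently the smaller singular value never falls below $c\varepsilon/\log N$. Moreover, $\det J\ge c$ from a time $O(\log N)$ onward, which is at most $T/3$ when $C_T$ is large.

**Step 3: convergence.** By (17), $|\dot X|=o(1)$ at some time in $[T/3,2T/3]$, and then $\bar R=o(1)$. The finite-$N$ log-likelihood of $\bar X$ is concave in $J$, with gradient $\bar R/2+O(1/N)$. Hence $F(J)\le F(J^\infty)+o(1)$ at that time. This persists because $\mathcal L$ increases, so $J=J^\infty+o(1)$ on $[2T/3,T]$.

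Let $\Pi=\mu_1\mu_2$. For $J\in\mathcal K$ with $J_{12}=o(1)$, the four lumps are reweighted by $e^{NJ_{12}s_1s_2}$. Therefore
$$1-2Q=\tanh(\Pi NJ_{12})+o(1),\qquad
\dot J_{12}=\big(\bar A_{12}-\Pi\tanh(\Pi NJ_{12})\big)\operatorname{tr}J+o(1).$$
Suppose that $\Pi\ge\bar A_{12}+c$. Then $J_{12}$ decreases at a rate bounded below until it is $O(1/N)$. After a further time $\log N/N$, the variable $NJ_{12}$ is within $o(1)$ of the unique, attracting zero of this scalar equation. At that point
$$Q=\tfrac12\big(1-\bar A_{12}/\Pi\big)+o(1).\tag{19}$$
At $J^\infty$ we have $\bar A_{12}/\Pi=\delta<1$, which proves (b).

**Step 4: the jump.** Let $t_{\rm II}$ be the first time after $t_{\rm I}$ at which $J_{12}=\log N/N$. It exists by Step 3, and $t_{\rm II}-t_{\rm I}\ge c$ because the speed of $J$ is bounded. Reversing the spins of the second module and using (a) gives
$$Q\le Ce^{-cN}+Ce^{-cNJ_{12}}\le N^{-c'}\qquad\text{on }[t_{\rm I}+\zeta,t_{\rm II}].$$
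In particular, $\bar B=\mu\mu^\top+o(1)$ there. By (19), it remains to show that $\Pi\ge\bar A_{12}+c$ at time $t_{\rm II}$.

Take any subsequential limit of the uniformly Lipschitz paths $J(t_{\rm II}+\cdot)$ on a short interval ending at $0$. The map $\mu(J)$ extends smoothly to a neighborhood of $J(0)$, by the implicit function theorem. The limit is thus a smooth solution of $\dot J=\bar RJ+J\bar R$ with $\bar R=\bar A-\mu\mu^\top$. It satisfies $J_{12}\ge0$ and $J_{12}(0)=0$. So $\dot J_{12}(0)\le0$, that is, $\Pi\ge\bar A_{12}$ at time $0$.

Suppose that equality holds. Then, at time $0$, we have $\dot J_{12}=0$, $\ddot J_{12}=-\dot\Pi\operatorname{tr}J$ and $\dot J_{kk}=2(\bar A_{kk}-\mu_k^2)J_{kk}$. Hence
$$\frac{\dot\Pi}\Pi=\sum_{k=1,2}a_kJ_{kk}\,(\mathfrak m^2)'(J_{kk})\Big(\frac{\bar A_{kk}}{\mu_k^2}-1\Big).$$
The two coefficients $a_kJ_{kk}(\mathfrak m^2)'(J_{kk})$ lie between positive constants independent of $\delta$. The two ratios $\bar A_{kk}/\mu_k^2$ have product $\delta^{-2}$, so one of them is at least $1/\delta$. For $\delta\le\delta_0$ this gives $\dot\Pi>0$, and hence $\ddot J_{12}(0)<0$. Then $J_{12}<0$ just before time $0$, a contradiction.

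Every subsequential limit therefore has $\Pi>\bar A_{12}$, and compactness gives a uniform margin. Equation (19) yields $Q(t_{\rm II}+d_N)\ge c$, which completes the proof of Theorem 3. ∎
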